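# Word of Mouth and Logarithmic Convergence Time in Weakly Acyclic Population Games

Claude

*Autonomous unpublished manuscript*

Arieli and Young (2016) showed that better reply learning with idiosyncratic shocks can need time exponential in the population size $N$ to approach equilibrium in a weakly acyclic game, and that aggregate shocks generically remove the delay. We show that the time can be made logarithmic without aggregate shocks. Each role is filled by its own population. Individuals hear of alternatives from their peers, attend more to a strategy reported twice than to one reported once, and rarely innovate. Under a simple ordinal rule for comparing payoffs, with sufficiently strong reinforcement and total innovation rate $1/\log N$, play reaches an exact pure Nash equilibrium in expected time $O(\log N)$. This holds from every initial state of every finite weakly acyclic game, and the order is optimal. Any positive amount of reinforcement gives $O(\log^2N)$ at innovation rate $1/\log^2N$. An example shows that, under an expected-payoff rule, the time can be at least a power of $N$ if reinforcement is removed or the innovation rate is held fixed. The main tool is an exact finite-population form of Liouville's volume formula.

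KEYWORDS: Population games, weak acyclicity, word of mouth, convergence time.

## 1. OVERVIEW

A LEARNING RULE SUPPORTS NASH EQUILIBRIUM as a prediction only if it gets there in a reasonable time. With one individual in each role, random better replies lead to equilibrium in every weakly acyclic game (Young (1993)). Now let each role be filled by a large population. Is there a natural rule under which the populations find equilibrium quickly in all such games? If so, must some outside force make their members move together?

There are well-known obstacles to learning equilibrium in general games (Hart and Mas-Colell (2003), Hart and Mansour (2010)). Bounds on convergence time have therefore relied on special structure, such as a potential (Chien and Sinclair (2011)), a Lyapunov function (Ellison, Fudenberg, and Imhof (2016)), or iterated $p$-dominance (Oyama, Sandholm, and Tercieux (2015)).

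The closest work is that of Arieli and Young (2016), who treated weakly acyclic games in general. For each pairwise comparison protocol, they constructed a game in which independent revisions take exponentially long in the population size $N$ to approach equilibrium. The populations spread out around a cycle, and too few individuals ever gather at its exit. They then added aggregate shocks that block whole groups from switching. For generic payoffs, these shocks produce approximate equilibrium behavior in a time that is bounded in $N$.

This paper shows that the exponential delay depends on how alternatives come to an individual's attention. In the Arieli–Young model, the chance of adopting a strategy does not depend on how many of one's peers use it. Here alternatives are learned mainly by word of mouth, and a strategy reported by two peers gets more attention than a strategy reported by one. We call this effect *reinforcement*. Occasionally a single individual considers a strategy on his own. All random draws are independent across individuals.

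Our main result, Theorem 1, covers every weakly acyclic game and every comparison protocol that satisfies three regularity conditions. With strong enough reinforcement and total innovation rate $1/\log N$, the process is absorbed in a pure Nash equilibrium in expected time $O(\log N)$. No process with bounded revision rates reaches pure equilibrium in a time of smaller order, with or without aggregate shocks. One ordinal protocol is regular in every game, so no genericity assumption is needed. Another makes only strict better replies in almost every game.

For the ordinal protocol and suitable parameters, the coefficient of $\log N$ is polynomial in the number of strategies and in the time that individual players would need (Theorem 3). If one accepts a higher power of $\log N$, neither the reinforcement nor the total innovation rate has to be tuned to the game or to $N$ (Corollary 1). Theorem 4 shows that reinforcement and rare innovation both matter. Unlike the Arieli–Young bound for approximate equilibrium, our bounds do grow with $N$.

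The central step is Theorem 2, which applies to regular protocols in *every* finite game. It says that word of mouth with reinforcement brings all populations to consensus in polylogarithmic time, however complicated the mean dynamic may be. Each population then acts, in effect, as one player.

Several ingredients have antecedents. Popularity weighting and word-of-mouth learning were studied by Ellison and Fudenberg (1993, 1995), and imitation protocols biased toward frequent strategies by Mertikopoulos and Viossat (2022). The multipopulation replicator dynamic preserves a volume, which rules out interior attractors (Eshel and Akin (1983), Ritzberger and Weibull (1995), Hofbauer (1996), Biggar and Shames (2023)). Our weights are the lattice version of that volume.

The reduction to a chain on pure profiles is due to Fudenberg and Imhof (2006) and, for asymmetric games, Veller and Hayward (2016). Their limit theorems fix $N$ and let the mutation rate vanish. Wu et al. (2012) found that a per capita rate below $1/(N\log N)$ suffices in two-strategy games without coexistence. For a single population with constant imitation probabilities, Czyzowicz et al. (2015) proved polynomial absorption time. Logarithmic consensus is known for majority rules that ignore payoffs (Becchetti et al. (2017)). We know of no earlier polylogarithmic bound for arbitrary games.

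Sections 2 and 3 set out the model, and Section 4 states the main result. Section 5 proves the consensus theorem. Section 6 derives the convergence bounds and describes their limits. Two remaining proofs are in the appendices.

## 2. PRELIMINARIES

Let $G$ be a finite game with $n\ge2$ players, disjoint strategy sets $S^p$, and payoffs in $[0,1]$. Put $S=\prod_pS^p$ and $M=\sum_p|S^p|$. Write $i\sim j$ if $i$ and $j$ are distinct strategies of the same player. The game has *no ties* if every unilateral change of pure strategy changes the deviator's payoff.

DEFINITION 1: $G$ is *weakly acyclic* if from every pure profile some sequence of strictly improving unilateral changes leads to a pure Nash equilibrium. Let $B$ be the least number of steps that always suffices.

### 2.1. *Population States*

Each role is filled by a population of $N$ individuals. A *state* $x$ gives the share $x_i$ of each strategy within its population, and $k_i=Nx_i$ is the number of its users. Let $u_i(x)$ be the expected payoff of $i$ against opponents drawn independently from the other populations. The *deviation* $d(x)$ is the least $\varepsilon$ for which $x$ is an $\varepsilon$-equilibrium of $G$.

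We identify $s\in S$ with the *pure state* in which all members of each population $p$ play $s^p$. Define

$$D_s(x)=\sum_p(1-x_{s^p}),\qquad h(x)=\min_{s\in S}D_s(x).$$

Thus $h$ measures the distance from consensus. A profile drawn from $x$ differs from $s$ with probability at most $D_s(x)$. Also $D_s+D_{s'}\ge1$ whenever $s\ne s'$.

## 3. THE ADAPTIVE DYNAMIC

Fix $a\in(0,1]$ and $\nu>0$. Individuals revise in two ways, and all clocks and draws are independent.

*Word of mouth.* At the arrivals of a unit-rate Poisson clock, an individual samples two members of his own population with replacement. If they use the same strategy, he considers it. Otherwise he considers the first one's strategy with probability $a$, and does nothing with probability $1-a$. He therefore considers $j$ with probability $x_j\varphi(x_j)$, where

$$\varphi(y)=a+(1-a)y.$$

He then switches from his strategy $i$ to $j$ with probability $\rho_{ij}(x)$. Like the payoffs, $\rho_{ij}(x)$ *depends only on the other populations*. Switches from $i$ to $j$ thus occur at total rate

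$$q_{ij}(x)=\frac{k_ik_j}{N}\,\varphi(x_j)\,\rho_{ij}(x).\tag{1}$$

The case $a=1$ is ordinary imitation. A smaller $a$ means stronger reinforcement.

*Innovation.* Each individual has a second Poisson clock with rate $\nu/(nN)$, so the total rate is $\nu$. At an arrival he draws $j$ uniformly from his strategy set and switches to it with probability $\sigma_{ij}(x)$.

DEFINITION 2: The protocol $(\rho,\sigma)$ is *regular*, with constants $\lambda\in(0,1]$ and $K\ge1$ independent of $N$, if the following hold for all $i\sim j$, all states $x$, and all $s\in S$.

- (R1) $\rho_{ij}(x)+\rho_{ji}(x)\ge\lambda$.
- (R2) If $u_j(s)<u_i(s)$, then $\rho_{ij}(x)\le KD_s(x)$. If $u_j(s)=u_i(s)$, then $|\rho_{ij}(x)-\rho_{ji}(x)|\le KD_s(x)$.
- (R3) $\sigma_{ij}(s)\ge\lambda$ if $u_j(s)>u_i(s)$, and $\sigma_{ij}(s)=0$ otherwise.

The first condition says that a comparison has some chance of producing a switch in at least one direction. The other two concern the accuracy of comparisons near and at consensus.

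EXAMPLE 1 (Ordinal protocol): The individual draws one group of opponents and compares $i$ and $j$ against that group. He follows a peer if $j$ is at least as good, and innovates if $j$ is strictly better. This protocol is regular in every game, with $\lambda=K=1$.

EXAMPLE 2 (Expected-payoff protocol): The individual follows a peer if $u_j(x)\ge u_i(x)$, and innovates if $u_j(x)>u_i(x)$. Suppose $G$ has no ties, and let $\delta$ be the least absolute payoff change from a unilateral change of pure strategy. Payoff rankings at $x$ and $s$ agree when $D_s(x)<\delta/2$, so the protocol is regular with $\lambda=1$ and $K=2/\delta$. For almost every game there is no indifference at any rational state. Every switch is then a strict better reply to the current state.

EXAMPLE 3 (Estimated payoffs): Suppose $G$ has no ties. Take any rule that switches with positive probability exactly when the alternative pays more, as the Arieli–Young protocols do. Apply it, in both kinds of revision, to average payoffs against $m$ independently drawn groups. With probability at least $|S|^{-m}$, all the groups play the most likely opposing profile. Hence the protocol is regular with $K=m$ and some $\lambda>0$.

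## 4. EQUILIBRIUM CONVERGENCE

Word of mouth cannot introduce a strategy, so by (R3) every pure Nash equilibrium is absorbing. Let $T$ be the first time at which the state is such an equilibrium, and put

$$\bar T^N=\max_xE_xT.$$

THEOREM 1: *Let $G$ be weakly acyclic and let the protocol be regular. Fix $a$ and let $N\to\infty$.*

(i) *If $0<a\le\lambda/(8M)$ and $\nu=1/\log N$, then $\bar T^N=O(\log N)$.*

(ii) *If $0<a<1$ and $\nu=1/\log^2N$, then $\bar T^N=O(\log^2N)$.*

(iii) *If $0<a\le\lambda/(8M)$ and $\nu>0$ is fixed, then $\bar T^N=O(N^{C\nu})$, where $C$ does not depend on $\nu$.*

The proof is completed in Section 6.1. Since $d\le1$, and $d=0$ from time $T$ on, the expected average deviation over $[0,L]$ is at most $\bar T^N/L$. Convergence with precision $\varepsilon$, in the time-average sense of Arieli and Young, therefore takes at most $\bar T^N/\varepsilon$.

The order in part (i) cannot be improved.

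PROPOSITION 1: *Consider any process in which individuals can switch only at the arrivals of independent Poisson clocks with rates at most $2$. Starting from a pure state that is not an equilibrium,*

$$P\big(T\le\tfrac13\log N\big)\le n\exp(-N^{1/3}).$$

PROOF: To reach another pure state, all members of some population must revise. The probability that this happens by time $t$ is at most $n(1-e^{-2t})^N\le n\exp(-Ne^{-2t})$. *Q.E.D.*

## 5. CONSENSUS TIME UNDER WORD OF MOUTH

In this section there is no innovation, so the process $X(t)$ has the rates (1). Let $\mathcal L$ be its generator. Let $\Theta^N$ be the expected time to reach a pure state, maximized over initial states.

THEOREM 2: *Let $G$ be any finite game, let the protocol be regular, and let $0<a<1$. If $N\ge\max\{4,\,n,\,1/((1-a)\lambda)\}$, then*

$$\Theta^N\le\frac{500KM^3}{a(1-a)^2\lambda^2}\log^2N.\tag{2}$$

*If also $a\le\lambda/(8M)$, then*

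$$\Theta^N\le\frac{500KM^2}{a\lambda^2}\log N.\tag{3}$$

### 5.1. *Proof Outline of Theorem 2*

It suffices to bound the time until one more strategy disappears. Give each state the weight $\prod_i1/k_i$. Under ordinary imitation, the weighted flows into and out of a state balance, except at the boundary. This is true whatever the payoffs are, because an individual's switch does not affect payoffs in his own population.

Reinforcement makes the outflow exceed the inflow, at a rate at least proportional to $h$. There are only polynomially many states, and their weights differ by polynomial factors. The imbalance can therefore accumulate only to order $\log N$, which bounds the total time spent away from consensus.

The process might still linger near one pure state after another. Near a pure state, however, every minority strategy grows or shrinks exponentially. We use this to construct a function that falls steadily near consensus and can rise only away from it. The first step limits the total rise.

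### 5.2. *Proof of Theorem 2*

Fix the set $A$ of strategies in use at some state that is not pure. Let $\Omega$ be the set of states in which exactly these strategies are used, and let $\tau$ be the exit time from $\Omega$. Sums over $i\sim j$ run over ordered pairs in $A$. The total switching rate $q=\sum_{i\sim j}q_{ij}$ is at most $N\sum_{i\sim j}x_ix_j$. Since $\sum_{i\sim j}x_ix_j=\sum_p(1-\sum_{i\in S^p}x_i^2)$, we have

$$h\le\sum_{i\sim j}x_ix_j\le2h,\qquad q\le2Nh.\tag{4}$$

On $\Omega$ define $\mu(x)=\prod_{i\in A}1/k_i$ and

$$V(x)=\sum_{i\sim j}\frac{k_ik_j}{N}\rho_{ij}(x)\Big[\varphi(x_j)-\varphi\big(x_j-\tfrac1N\big)\mathbf 1\{k_j\ge2\}\Big].$$

The bracket is at least $(1-a)/N$, so

$$(1-a)\sum_{i\sim j}x_ix_j\rho_{ij}(x)\le V(x)\le q(x).\tag{5}$$

The first lemma does not use regularity.

LEMMA 1: *Suppose $V\ge v>0$ on $\Omega$. If $X(0)$ is drawn with probabilities proportional to $\mu V$, then $\int_0^\tau V(X(t))\,dt$ is exponentially distributed with mean one. Moreover, for every $x\in\Omega$,*

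$$E_x\int_0^\tau V(X(t))\,dt\le1+\log(N^{2M}/v).$$

PROOF: A switch from $i$ to $j$ leads into $x$ from the state $y$ whose counts for these strategies are $k_i+1$ and $k_j-1$. This state belongs to $\Omega$ exactly when $k_j\ge2$. The other populations are the same at $x$ and $y$, so $\rho_{ij}(y)=\rho_{ij}(x)$. For $k_j\ge2$ it follows that

$$\mu(y)q_{ij}(y)=\mu(x)\frac{k_ik_j}{N}\varphi\big(x_j-\tfrac1N\big)\rho_{ij}(x).$$

Let $Q$ be the generator matrix restricted to $\Omega$, with diagonal entries $-q(x)$. Summing the inflows and subtracting the outflow gives

$$(\mu Q)(x)=-\mu(x)V(x).\tag{6}$$

Now measure time by $\int V\,dt$. The resulting chain, killed on leaving $\Omega$, has generator $\hat Q(x,y)=Q(x,y)/V(x)$. By (6), the row vector $\omega=\mu V$ satisfies $\omega\hat Q=-\omega$. Hence $\omega e^{r\hat Q}=e^{-r}\omega$, and summing coordinates yields

$$\sum_{x\in\Omega}\omega(x)\,P_x\Big(\int_0^\tau V\,dt>r\Big)=e^{-r}\sum_{x\in\Omega}\omega(x).$$

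This is the first assertion.

There are at most $N^{M-n}$ states in $\Omega$, and $\omega\le q\le nN$. Thus $\sum_x\omega(x)\le N^M$, since $n\le N^{n-1}$. Also $\omega(x)\ge vN^{-M}$. Therefore

$$P_x\Big(\int_0^\tau V\,dt>r\Big)\le\min\{1,\,e^{-r}N^{2M}/v\}.$$

Integrating over $r$ proves the second assertion. *Q.E.D.*

By (R1), (4), and (5), $V\ge(1-a)\lambda h/2$. Since $h\ge1/N$ on $\Omega$, the assumption on $N$ allows us to take $v=1/(2N^2)$. Lemma 1 then bounds $E_x\int_0^\tau V\,dt$ by $4M\log N$, so

$$E_x\int_0^\tau h(X(t))\,dt\le\frac{8M\log N}{(1-a)\lambda}.\tag{7}$$

Suppose a function $W$ satisfies $\mathcal LW\le-\gamma+C_1h$ on $\Omega$, where $\gamma,C_1>0$. Apply Dynkin's formula at $\tau\wedge t$, use (7), and let $t\to\infty$. This gives

$$\gamma\,E_x\tau\le\max W-\min W+C_1\frac{8M\log N}{(1-a)\lambda}.\tag{8}$$

We shall construct two such functions.

Let $H(k)=\sum_{r=1}^k1/r$, with $H(0)=0$, and write $H_j=H(k_j)$. Note that $H(N)\le2\log N$ and $H(nN)\le3\log N$. For $j\in A$, the count $k_j$ rises at rate $k_jb_j$ and falls at rate $k_jc_j$, where

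$$b_j=\varphi(x_j)\sum_{l:\,l\sim j}x_l\rho_{lj},\qquad c_j=\sum_{l:\,l\sim j}x_l\varphi(x_l)\rho_{jl}.$$

Both numbers lie in $[0,1]$. Hence on $\Omega$,

$$\mathcal LH_j=\frac{k_j}{k_j+1}b_j-c_j\in[-1,1].\tag{9}$$

If $x\in\Omega$ and $h(x)\le1/4$, there is a unique profile $s$ with $D_s(x)=h(x)$. Call its strategies *incumbents* and the other members of $A$ *challengers*. There is at least one challenger. A strategy is *improving at $s$* if it earns strictly more against $s$ than its population's strategy in $s$ does.

LEMMA 2: *Let $x\in\Omega$ and $h=h(x)\le1/4$. Then:*

(i) *$\mathcal LH_j\le h$ for every incumbent $j$;*

(ii) *$a\lambda/2-6Kh\le\mathcal LH_j\le a+2h$ for every improving challenger $j$;*

(iii) *$\mathcal LH_j\le-(1-a)\lambda/2+6Kh$ for every other challenger $j$.*

PROOF: An incumbent has $b_j\le h$, which gives (i). Let $j$ be a challenger and $i$ the incumbent in its population. Since $x_j\le h$ and $\varphi(x_i)\ge x_i\ge1-h$,

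$$|b_j-a\rho_{ij}|\le2h,\qquad|c_j-\rho_{ji}|\le2h.$$

If $j$ is improving, then $\rho_{ji}\le Kh$ by (R2), and so $\rho_{ij}\ge\lambda-Kh$ by (R1). Part (ii) follows from $b_j/2-c_j\le\mathcal LH_j\le b_j$.

Otherwise (R2) gives $\rho_{ij}\le\rho_{ji}+Kh$, and so $\rho_{ji}\ge(\lambda-Kh)/2$. Then

$$\mathcal LH_j\le a\rho_{ij}-\rho_{ji}+4h\le-(1-a)\rho_{ji}+(K+4)h,$$

which gives (iii). *Q.E.D.*

PROOF OF THEOREM 2: Consensus is reached after fewer than $M$ strategies have disappeared. By the strong Markov property, it suffices to bound $E_x\tau$ by $1/M$ times the right sides of (2) and (3).

*Step 1: Arbitrary reinforcement.* For $j\in A$ and $s\in S$, let $\psi_j(s)$ be $0$ if $j$ belongs to $s$, $-1$ if $j$ is improving at $s$, and $1$ otherwise. Extend $\psi_j$ to all states by taking expectations. Then $|\psi_j(x)-\psi_j(s)|\le2D_s(x)$, and one switch changes $\psi_j$ by at most $2/N$. Put

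$$W=\sum_{j\in A}\psi_jH_j,\qquad\gamma=a(1-a)\lambda/2.$$

Writing $q(x,y)$ for the transition rates, we have

$$\mathcal LW(x)=\sum_j\psi_j(x)\mathcal LH_j(x)+\sum_j\sum_yq(x,y)\big[\psi_j(y)-\psi_j(x)\big]H_j(y).$$

By (4), the double sum is at most $M\cdot2Nh\cdot(2/N)\cdot H(N)\le8Mh\log N$.

Suppose $h\le1/4$, and let $s$ be the nearest profile. By (9), replacing $\psi_j(x)$ with $\psi_j(s)$ changes each term of the first sum by at most $2h$. After this replacement each incumbent contributes zero, and each challenger contributes at most $-\gamma+6Kh$ by Lemma 2. The first sum is therefore at most $-\gamma+8MKh$. The same bound holds when $h>1/4$, because the sum never exceeds $M$.

Thus $\mathcal LW\le-\gamma+(16MK\log N)h$ on $\Omega$. Since $|W|\le2M\log N$, inequality (8) gives

$$E_x\tau\le\frac{264KM^2\log^2N}{a(1-a)^2\lambda^2}.$$

This proves (2).

*Step 2: Strong reinforcement.* Now let $a\le\lambda/(8M)$. One shrinking challenger then outweighs all the growing ones, so the signs $\psi_j$ can be dropped. A correction is needed only where no challenger shrinks.

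Let $Z$ be the set of profiles $s$, composed of strategies in $A$, at which every other member of $A$ is improving. Define

$$\ell(x)=N\min_{s\in Z}D_s(x),\qquad W=\sum_{j\in A}H_j-\frac1aH(\ell),$$

omitting the last term if $Z$ is empty. On $\Omega$ the integer $\ell$ is at least $Nh\ge1$, and one switch changes it by at most one. By (4),

$$|\mathcal LH(\ell)|\le2Nh/\ell\le2.\tag{10}$$

We claim that on $\Omega$,

$$\mathcal LW\le-\frac\lambda4+\frac{10K}{a}h.\tag{11}$$

In each of the following cases we use $Ma\le\lambda/8$ and $a\le1/4$.

*Case 1: $h>1/4$.* By (9) and (10), $\mathcal LW\le M+2/a$, which implies (11).

*Case 2: $h\le1/4$ and the nearest profile $s$ is not in $Z$.* Some challenger is not improving, so Lemma 2 gives

$$\sum_j\mathcal LH_j\le Ma-\frac{(1-a)\lambda}2+6MKh\le-\frac\lambda4+6MKh.$$

Every $s'\in Z$ has $D_{s'}(x)\ge3/4$. Hence $|\mathcal LH(\ell)|\le4h$ by (10), and (11) follows.

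*Case 3: $h\le1/4$ and $s\in Z$.* Since $N\ge4$, the profile $s$ remains nearest after any single switch. Both before and after the switch, $\ell$ is therefore the number of individuals who use challengers. All challengers are improving. By (R1) and (R2), $\ell$ falls at rate at most $\ell Kh$ and rises at rate at least

$$\ell(1-h)a(\lambda-Kh)\ge\ell(a\lambda-2Kh).$$

Using $\ell+1\le2\ell$, we obtain $\mathcal LH(\ell)\ge a\lambda/2-2Kh$. Lemma 2 gives $\sum_j\mathcal LH_j\le\lambda/8+2Mh$. Together these imply (11).

Finally, $\max W-\min W\le MH(N)+H(nN)/a\le(4/a)\log N$. By (8) and (11),

$$E_x\tau\le\frac{444KM\log N}{a\lambda^2},$$

which proves (3). *Q.E.D.*

The separation of roles is essential. If a single population plays Hawk–Dove under the expected-payoff protocol, each strategy is the better one when rare. In a large population neither can disappear.

## 6. THE SPEED OF CONVERGENCE

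### 6.1. *Bounding the Convergence Time*

The *better reply chain* of $G$ describes play with one individual in each role. At $s$, it draws $p$ uniformly, draws $j\in S^p$ uniformly, and replaces $s^p$ by $j$ with probability $\sigma_{s^pj}(s)$.

LEMMA 3: *Suppose that, from every profile, the better reply chain is at a Nash equilibrium after $R$ steps with probability at least $\pi>0$. If $\Theta\ge\Theta^N$, then*

$$\bar T^N\le\frac{R+1}{\pi\nu}\exp\big((R+1)\nu\Theta\big).\tag{12}$$

PROOF: Between innovation opportunities, the process of Section 5 runs for an independent exponential time with rate $\nu$. Let $U$ be its time to consensus. From any state, Jensen's inequality shows that consensus precedes the next opportunity with probability $Ee^{-\nu U}\ge e^{-\nu\Theta}$.

Suppose an opportunity arrives at a pure state $s$, and a member of population $p$ switches from $i$ to $j$. By (R3), $j$ is improving, so $\rho_{ji}(s)=0$ by (R2). The other populations stay at $s^{-p}$ until the next opportunity. During that interval nobody returns to $i$, so the only possible consensus is $(j,s^{-p})$. Each transition of the better reply chain is thus reproduced, by the time of the next opportunity, with at least $e^{-\nu\Theta}$ times its probability.

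Group the intervals between opportunities into *trials* of $R+1$ intervals. The first interval serves to reach a pure state, and the others to follow the chain. Conditional on the past, a trial ends at a pure equilibrium with probability at least $\pi e^{-(R+1)\nu\Theta}$. Its length is independent of the past and has mean $(R+1)/\nu$. Wald's identity gives (12). *Q.E.D.*

PROOF OF THEOREM 1: The chain takes any given improving step with probability at least $\lambda/(nM)$. Lemma 3 therefore applies with $R=B$ and $\pi=(\lambda/(nM))^B$. Substituting (3) in (12) gives (i) and (iii). Substituting (2) gives (ii). *Q.E.D.*

The same argument compares large populations with individual players. Let $R_G$ be the expected number of steps that the better reply chain needs to reach equilibrium from its worst starting profile.

THEOREM 3: *There is an absolute constant $C$ with the following property. Let $G$ be weakly acyclic, let the protocol be regular, and let $a=\lambda/(8M)$. For every $N\ge\max\{4,n,2/\lambda\}$, there is an innovation rate $\nu$ such that*

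$$\bar T^N\le C\,K\,(M/\lambda)^3\,(1+R_G)^2\log N.$$

PROOF: By Markov's inequality, we may take $R=\lceil2R_G\rceil$ and $\pi=1/2$. Let $\Theta$ be the right side of (3), and put $\nu=1/((R+1)\Theta)$. Then (12) gives $\bar T^N\le2e(R+1)^2\Theta$. *Q.E.D.*

For the ordinal protocol the bound is $CM^3(1+R_G)^2\log N$, which involves no cardinal feature of the payoffs. Of course, $R_G$ itself can be large.

The total innovation rate need not be tuned if new ideas simply become scarcer over time.

COROLLARY 1: *Let $G$ be weakly acyclic, let the protocol be regular, and fix $a,\beta\in(0,1)$. If the total innovation rate at time $t$ is $\nu(t)=(1+t)^{-\beta}$, then $\bar T^N=O((\log N)^{2/\beta})$. If $a\le\lambda/(8M)$, the exponent improves to $1/\beta$.*

PROOF: Let $\Theta$ be the applicable bound in Theorem 2, and put $t_0=\Theta^{1/\beta}$. After $t_0$ the innovation rate is at most $1/\Theta$. Start the trials of Lemma 3 at $t_0$, with $R$ and $\pi$ as in the proof of Theorem 1. Each succeeds with conditional probability at least $\pi e^{-R-1}$. The index $J$ of the first success therefore has a geometric tail, uniformly in $N$.

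Let $Y_m$ be the integral of $\nu(t)$ over the $m$th trial. It is a sum of $R+1$ standard exponential variables and is independent of the event $\{J\ge m\}$. By Minkowski's inequality, every moment of $Y=\sum_mY_m\mathbf 1\{J\ge m\}$ is bounded uniformly in $N$. Finally,

$$(1+T)^{1-\beta}\le(1+t_0)^{1-\beta}+Y,$$

so $\bar T^N=O(t_0)$. *Q.E.D.*

In particular, the ordinal protocol with $a=\beta=1/2$ reaches equilibrium in expected time $O(\log^4N)$ in every weakly acyclic game.

### 6.2. *The Role of the Assumptions*

Let $\Gamma$ be the following game with four players and actions $0,1$. A player earns $1$ if he takes his target action and $0$ otherwise.

- Player 4's target is $1$ exactly when $(s^1,s^2,s^3)=(0,1,0)$.
- If $s^4=1$, the targets of players 1, 2, and 3 are $0$, $1$, and $0$.
- If $s^4=0$, their targets are $1-s^2$, $s^1$, and $\max\{s^1,s^2\}$.

This game has no ties and is weakly acyclic. If $s^4=1$, the first three players can move directly to the equilibrium $(0,1,0,1)$. If $s^4=0$, players 1 and 2 can follow the cycle

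$$00\to10\to11\to01\to00.\tag{13}$$

Let them go to $00$, let player 3 choose $0$, let them continue to $01$, and then let player 4 switch.

THEOREM 4: *Consider $\Gamma$ under the expected-payoff protocol, with $N$ odd and large.*

(i) *Let $a=1$ and $0<\nu\le1$. From some initial state, with probability at least $1/2$, the deviation exceeds $1/20$ until time $cN$, where $c>0$ is an absolute constant.*

(ii) *Fix $0<a\le1/10$ and $\nu>0$. From $(0,0,0,0)$, with probability tending to one, the deviation exceeds $1/20$ until time $N^{\nu/(60a)}$.*

The proof is in Appendix A. Part (i) shows that rare innovation alone does not give polylogarithmic convergence. Part (ii) shows that reinforcement alone does not, and that the exponent in Theorem 1(iii) must be linear in $\nu$.

The Arieli–Young protocols, when applied to exact expected payoffs, can violate (R1) because switching ceases at indifference. For these protocols we obtain a weaker bound.

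PROPOSITION 2: *Fix $0<a<1$. Suppose $\rho_{ij}=\sigma_{ij}$ is a function of $(u_i(x),u_j(x))$ that vanishes when $u_j\le u_i$ and is at least $\kappa(u_j-u_i)$ otherwise, for some $\kappa>0$. For almost every weakly acyclic game, the rate $\nu=N^{-3}$ gives $\bar T^N=O(N^3)$.*

The proof is in Appendix B.

## 7. CONCLUSION

Weak acyclicity guarantees a route to equilibrium, but a population can follow the route only if enough of its members move together. Aggregate shocks impose such coordination from outside. Under a regular protocol, word of mouth with reinforcement produces it from independent individual decisions. Provided innovation is rare, the dependence on population size is then polylogarithmic, and with strong reinforcement it has the optimal order.

Three questions remain open. We do not know whether the square in (2) is necessary when reinforcement is weak. We do not know whether the bound in Proposition 2 can be made polylogarithmic. Finally, identity (6) uses uniform sampling within populations, so word of mouth on a network would need a different argument.

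## APPENDIX A: PROOF OF THEOREM 4

Let $y_p$ be the share of population $p$ that plays $1$. We analyze the process with $y_4$ held at zero. It agrees with the true process until action $1$ becomes better for population 4, that is, until

$$(1-y_1)y_2(1-y_3)>1/2.\tag{14}$$

There are no indifferences, because $N$ is odd.

The majority actions of populations 1 and 2 follow the cycle (13). Call the intervals between changes *phases*. In each phase, one of these populations, the *mover*, has its better action in the minority, with share $m$. The other, the *holder*, has its worse action in the minority, with share $w$. The phase ends when the mover's better action gains a majority, and the two then exchange roles. We have

$$d\ge\max\{(1-2w)/2,\ w(1-2m)\}>1/20\quad\text{if }\min\{m,w\}\le0.41.\tag{15}$$

In each of the first three populations, the number $k$ who play the currently better action rises at rate

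$$r(k)=(1-k/N)\big(k\varphi(k/N)+\nu/8\big),$$

and nobody switches the other way.

*Part (i).* Put $z_p=\log(y_p/(1-y_p))$ and $I=|z_1|+|z_2|$. Start with $I=1+O(1/N)$, and let $\zeta$ be the first time that $I$ leaves $[3/4,5/4]$. Before $\zeta$, one of the two minority shares is at most $1/(1+e^{3/8})<0.41$, so (15) applies. Log-concavity of the logistic function gives

$$(1-y_1)y_2\le(1+e^{-5/8})^{-2}<1/2,$$

so (14) fails.

Before $\zeta$, each of $z_1,z_2$ makes jumps of size $O(1/N)$ at rate $O(N)$. Its drift toward the better action is $1+O(1/N)$. Let $F(t)$ be the sum of all these jumps up to $t\wedge\zeta$, each multiplied by the sign of its coordinate just before the jump. The drifts of the mover and the holder cancel in $F$. Thus $F(t)$ is a martingale with variance $O(t/N)$, plus a term of size $O(t/N)$.

The quantities $F(t)$ and $I(t\wedge\zeta)-I(0)$ differ by $O(1/N)$ for each change of phase. Every phase after the first begins with the mover's $|z_p|$ at least $1/2$, so completing it takes a number of switches of order $N$. The expected number of phase changes by time $t\wedge\zeta$ is therefore $O(1+t)$. It follows that

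$$E\,|I(t\wedge\zeta)-I(0)|=O\big(\sqrt{t/N}+(1+t)/N\big).$$

For a sufficiently small $c$, Markov's inequality gives $P(\zeta\le cN)\le1/2$.

*Part (ii).* Put $t_1=0.8(\log N)/a$. Consider a phase that begins with the mover's minority count at most $N^{0.1}$, as the first phase does. We claim that the following hold, except with a probability smaller than every power of $1/N$:

(a) the mover's count stays at most $N^{0.95}$ for the first $t_1$ units of time;

(b) by then the holder's minority count is at most $N^{0.1}$.

For $N^{0.1}\le k\le N^{0.95}$ and large $N$, we have $r(k)\le1.01ak$. The time $U$ needed to cross this range is a sum of independent exponential variables. For every fixed $\eta>0$,

$$P(U\le t_1)\le e^{\eta t_1}\prod_k\Big(1+\frac{\eta}{1.01ak}\Big)^{-1}=O(N^{-0.04\eta/a}).$$

This proves (a).

While the phase lasts, each member of the holder's minority switches at rate at least $1/4$. Since $t_1\ge8\log N$, the count remaining at $t_1$, if the phase is still in progress, is dominated by a binomial variable with parameters $N$ and $N^{-2}$. Such a variable reaches $k$ with probability at most $N^{-k}$. This proves (b).

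When (a) and (b) hold, the phase lasts at least $t_1$, inequality (15) applies throughout it, and the next phase again begins with a count of at most $N^{0.1}$.

Condition (14) requires the phase to be $01$ and requires $y_3<1/2$. Population 3 moves toward $1$ throughout phases $10$, $11$, and $01$. It therefore suffices that $y_3$ exceed $1/2$ within time $2t_1$ of the start of phase $10$.

The time this takes is dominated by a sum $U'$ of independent exponential variables with rates $r(k)$, $0\le k<N/2$. These rates satisfy

$$r(k)\ge\frac{\nu}{16},\qquad\sum_k\frac1{r(k)}\le\frac{\log N}{a}+O(1),\qquad\sum_k\frac1{r(k)^2}=O(1).$$

Take $\eta=\nu/32$. Since $-\log(1-v)\le v+v^2$ on $[0,1/2]$, we get $Ee^{\eta U'}=O(N^{\eta/a})$. Hence

$$P(U'>2t_1)=O(N^{-0.6\eta/a})=O(N^{-3\nu/(160a)}).$$

Thus each circuit of (13), given that the earlier ones succeeded, fails with probability $O(N^{-3\nu/(160a)})$. Since $3/160>1/60$, the first $\lceil N^{\nu/(60a)}\rceil$ circuits all succeed with probability tending to one. Each lasts more than one unit of time. *Q.E.D.*

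## APPENDIX B: PROOF OF PROPOSITION 2

Draw all payoffs independently and uniformly from $[0,1]$. Almost surely there are no ties. Fix a set $A$ of strategies in use, as in Section 5.2, and let $f=|A|-n\ge1$. For $x\in\Omega$ define

$$g(x)=\max\{|u_i(x)-u_j(x)|:\ i,j\in A,\ i\sim j\}.$$

If $f=1$, only one population is mixed, and $g$ is a positive constant that does not depend on $N$.

Suppose $f\ge2$. For fixed $x$, the variables $u_i(x)$, $i\in A$, depend on disjoint sets of payoffs and so are independent. Each is a weighted average of independent uniform variables, with some weight at least $1/|S|$. Its density is therefore at most $|S|$, and

$$P(g(x)\le\varepsilon)\le(2|S|\varepsilon)^f.$$

There are at most $N^f$ states in $\Omega$, and $\sum_N(2|S|N^{-3/4})^f<\infty$. By the Borel–Cantelli lemma, for almost every game and all large $N$, every state that is not pure has $g(x)>N^{-7/4}$.

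Fix a weakly acyclic game with this property. In a population attaining $g(x)$, let $i$ be the most common strategy, so that $x_i\ge1/M$. Some $j\sim i$ has $x_j\ge1/N$ and $|u_i(x)-u_j(x)|\ge g(x)/2$. By (5),

$$V(x)\ge\frac{(1-a)\kappa}{2M}N^{-11/4}.$$

Lemma 1 gives $E_x\tau=O(N^{11/4}\log N)$, and hence $\Theta^N=O(N^3)$.

The proof of Lemma 3 used only (R3) and the fact that nobody switches to a worse strategy against pure opponents. Both hold here, the first for some $\lambda>0$. Applying that lemma with $\nu=N^{-3}$ completes the proof. *Q.E.D.*
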